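\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{enumitem}
\usepackage[ruled]{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\KX}{K_{\mathbb X}}
\newcommand{\KY}{K_{\mathbb Y}}
\newcommand{\eX}{e_{\mathbb X}}
\newcommand{\eY}{e_{\mathbb Y}}
\newcommand{\DX}{\Delta_{\mathbb X}}
\newcommand{\DY}{\Delta_{\mathbb Y}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}

\begin{document}

\title{A short convergence proof for computing critical angles\\ between two convex cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small \textbf{Abstract}.
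De Oliveira, Sessa and Sossa compute critical angles between two convex cones by applying a regularized partial linearization algorithm to a fractional program. Their main theorem says that the iterates accumulate only at stationary points. We give a short, self-contained proof that treats all nonnegative prox-parameters at once. The algorithm is well defined because of two strict inequalities. Written at an accumulation point, the same two inequalities yield the theorem by continuity alone. The proof needs no case distinction on the step sizes, mean value theorem, Lipschitz estimate or stability result for the subproblems. We also show by an example that feasibility of the iterates, which is tacit in the original theorem and automatic for initial steps at most one, cannot be dropped.

\bigskip
{\it Mathematics Subject Classification}: 90C26; 90C32; 65K05; 52A40

\medskip
{\it Keywords}: Critical angle; Convex cone; Fractional programming; Partial linearization; Armijo rule.}
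\end{quote}

\section{Introduction}\label{sec:intro}

This note deals with the convergence of a method for finding critical angles between two closed convex cones $P$ and $Q$ in a Euclidean space. The largest angle between the cones is obtained by minimizing $\inner{u}{v}$ over unit vectors $u\in P$ and $v\in Q$. An angle is critical if it is formed by a pair that satisfies the first-order conditions of this problem.

The theory goes back to Iusem and Seeger for one cone (see \cite{IS}) and to Seeger and Sossa \cite{SS} for two. Building on \cite{FJOS}, de Oliveira, Sessa and Sossa \cite{OSS} proposed the Sequential Regularized Partial Linearization algorithm for linear images of symmetric cones. It has since been adapted to cone-constrained singular values \cite{BGS}. Each iteration solves two convex subproblems, with prox-parameters $\mu_1,\mu_2\geq0$, and then performs an Armijo search. The main result \cite[Theorem~4]{OSS} is that all accumulation points are stationary for a fractional program, and therefore give critical angles.

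The proof in \cite{OSS} passes to the limit in the subproblems and characterizes stationary points as their fixed points, by way of Dinkelbach's parametric function. Its central step, that the directional derivatives tend to zero, is referred to standard arguments on the Armijo rule. Such arguments are written out in the literature on feasible directions and partial linearization \cite{Ber,Pat,MO}, and they commonly take one of two forms.

The first form separates the case of vanishing step sizes and analyzes the last rejected step. For conditional gradient directions, which correspond to $\mu_1=\mu_2=0$, a concise version is \cite[Theorem~3.1]{Yag}. It uses the two cases, the mean value theorem and the semicontinuity of a gap function. The version in \cite[Theorem~4.1]{BLPP} is for strongly convex subproblems, which correspond to $\mu_1,\mu_2>0$, and it also needs the continuity of their solution map. The second form bounds the steps from below by means of a Lipschitz constant and the descent lemma. A concise version is \cite[Section~3]{LLLSS}. It requires the slope along a search direction $d$ to be at most $-c\norm{d}^2$, which the subproblems guarantee when both prox-parameters are positive.

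The proof given here dispenses with these steps. It rests on two facts that are needed anyway to see that the algorithm makes sense. At a nonstationary point, some feasible point $p$ improves the subproblems strictly. Along a descent direction, some trial step $t$ passes the Armijo test strictly. We choose $p$ and $t$ once, at the accumulation point, and use the same $p$ and $t$ at the nearby iterates. A contradiction follows in a few lines, for all $\mu_1,\mu_2\geq0$ together.

Neither device is new in itself. The principle that a decrease available at a nonstationary point persists nearby underlies Polak's algorithm models \cite{Pol}; see \cite{LS} for a recent use. Fliege and Svaiter \cite{FS} pass to the limit at a fixed trial step, within the two-case argument. Testing against a fixed feasible point is the usual way to prove that a gap function is semicontinuous \cite[Lemma~2.2]{Yag}. Our contribution is to combine these devices so that nothing else is required. No result of \cite{OSS} is assumed, and the only results quoted are two textbook facts on Jordan algebras.

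One point of the statement needs care. In \cite{OSS} the initial trial step $\beta$ is any positive number, and the proofs take the feasibility of the iterates for granted. Feasibility is automatic for $\beta\leq1$. We allow every $\beta>0$, make feasibility explicit, and show that the theorem is false without it.

Section~\ref{sec:def} fixes the setting, and Section~\ref{sec:crit} relates stationary points to critical pairs. The algorithm and the convergence proof are in Section~\ref{sec:alg}. Section~\ref{sec:ex} contains the example on feasibility, and Section~\ref{sec:conc} concludes.

\section{Definitions and prerequisites}\label{sec:def}

All spaces are Euclidean. We write $K^\ast=\{\zeta:\inner{\zeta}{x}\geq0\ \forall x\in K\}$ for the dual of a cone $K$, and $G^\top$ for the adjoint of a linear map $G$.

\begin{definition}\label{def:crit}
Let $P,Q$ be closed convex cones in a space $\mathbb V$. Unit vectors $u\in P$ and $v\in Q$ form a \emph{critical pair} of $(P,Q)$ if
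\[
v-\inner{u}{v}u\in P^\ast\quad\mbox{and}\quad u-\inner{u}{v}v\in Q^\ast.
\]
In that case $\arccos\inner{u}{v}$ is a \emph{critical angle}.
\end{definition}

Let $\mathbb X$ be a Euclidean Jordan algebra with product $\circ$ and unit $\eX$. By definition, its inner product satisfies $\inner{a\circ b}{c}=\inner{b}{a\circ c}$. Its symmetric cone and its spectraplex are
\[
\KX:=\{a\circ a:a\in\mathbb X\},\qquad \DX:=\{x\in\KX:\inner{\eX}{x}=1\}.
\]
We use two facts: $\KX$ is a closed convex cone \cite[Theorem~III.2.1]{FK}, and, by the spectral theorem \cite[Theorem~III.1.2]{FK}, each of its elements is a nonnegative combination of primitive idempotents.

\begin{definition}[\cite{OSS}]\label{def:lisc}
A closed convex cone $P=G(\KX)$, with $G:\mathbb X\to\mathbb V$ linear, is a \emph{LISC cone} if $P\cap(-P)=\{0\}$ and $Gc\neq0$ for all primitive idempotents $c$ of $\mathbb X$.
\end{definition}

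\begin{lemma}\label{lem:base}
Let $P=G(\KX)$ be a LISC cone. The set $\DX$ is convex and compact, it generates the cone $\KX$, and $G$ has no zero on it.
\end{lemma}
\begin{proof}
Convexity is clear. Since $\inner{\eX}{a\circ a}=\norm{a}^2$, the set $\DX$ is the image of the unit sphere under $a\mapsto a\circ a$. Hence it is compact and generates $\KX$. For the last claim we argue as in \cite{OSS}. Let $x=\sum_i\lambda_ic_i$, with $\lambda_i\geq0$ and $c_i$ primitive idempotents. If $Gx=0$, the vectors $\lambda_iGc_i\in P$ add up to zero, so each lies in $P\cap(-P)=\{0\}$. Thus all $\lambda_i$ vanish, and $x=0\notin\DX$.
\end{proof}

From now on, $P=G(\KX)$ and $Q=H(\KY)$ are nonzero LISC cones in $\mathbb V$. We write $z=(x,y)$ and consider the fractional program
\begin{equation}\label{FP}
\min\ \Phi(z):=\frac{\inner{Gx}{Hy}}{\norm{Gx}\,\norm{Hy}}
\quad\mbox{s.t.}\quad z\in\Delta:=\DX\times\DY.
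\end{equation}
On the open set where the denominator $w(z):=\norm{Gx}\,\norm{Hy}$ is positive, $\Phi$ is continuously differentiable and $|\Phi|\leq1$. By Lemma~\ref{lem:base}, this open set contains the compact convex set $\Delta$.

\begin{definition}\label{def:stat}
A point $z=(x,y)\in\Delta$ is \emph{stationary} for \eqref{FP} if, for some $\gamma_1,\gamma_2\in\R$,
\[
x\perp\big(\nabla_x\Phi(z)+\gamma_1\eX\big)\in\KX^\ast
\quad\mbox{and}\quad
y\perp\big(\nabla_y\Phi(z)+\gamma_2\eY\big)\in\KY^\ast.
\]
\end{definition}

\section{Critical angles and stationary points}\label{sec:crit}

For $w(z)>0$, put $u=Gx/\norm{Gx}$ and $v=Hy/\norm{Hy}$. Then $\Phi(z)=\inner{u}{v}$, and differentiation gives
\begin{equation}\label{grad}
\nabla_x\Phi(z)=\frac{G^\top(v-\inner{u}{v}u)}{\norm{Gx}},\qquad
\nabla_y\Phi(z)=\frac{H^\top(u-\inner{u}{v}v)}{\norm{Hy}}.
\end{equation}

\begin{lemma}\label{lem:stat}
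For $z\in\Delta$, the following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item $z$ is stationary for \eqref{FP};
\item $\inner{\nabla\Phi(z)}{p-z}\geq0$ for all $p\in\Delta$;
\item $(u,v)$ is a critical pair of $(P,Q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{grad}, $\inner{\nabla_x\Phi(z)}{x}=\inner{\nabla_y\Phi(z)}{y}=0$. It follows that each statement is equivalent to
\[
\nabla_x\Phi(z)\in\KX^\ast\quad\mbox{and}\quad\nabla_y\Phi(z)\in\KY^\ast.
\]
In (a), the orthogonality conditions say exactly that $\gamma_1=\gamma_2=0$. In (b), vary one block of $p$ at a time and recall that the spectraplexes generate the cones. For (c), use \eqref{grad} and the fact that $G^\top\zeta\in\KX^\ast$ if and only if $\zeta\in P^\ast$, and likewise for $H$ and $Q$.
\end{proof}

\section{Convergence of the partial linearization algorithm}\label{sec:alg}

We first recall the method of \cite{OSS}.

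\begin{algorithm}[H]
\caption{Sequential Regularized Partial Linearization \cite{OSS}}\label{alg}
\begin{description}[itemsep=3pt]
\item[Step 0.] Take $z^0=(x^0,y^0)\in\Delta$, $\beta>0$, $\alpha,\rho\in(0,1)$ and $\mu_1,\mu_2\geq0$. Put $k:=0$.
\item[Step 1.] Put $\delta_k:=\Phi(z^k)$ and define the linear functions
\begin{align*}
L_1^k(x)&:=\inner{Gx}{Hy^k-\delta_k\norm{Gx^k}^{-1}\norm{Hy^k}\,Gx^k},\\
L_2^k(y)&:=\inner{Hy}{Gx^k-\delta_k\norm{Hy^k}^{-1}\norm{Gx^k}\,Hy^k}.
\end{align*}
\item[Step 2.] Pick any minimizers $\tilde x^k$ of $L_1^k(x)+\frac{\mu_1}{2}\norm{x-x^k}^2$ on $\DX$ and $\tilde y^k$ of $L_2^k(y)+\frac{\mu_2}{2}\norm{y-y^k}^2$ on $\DY$. Put $d^k=(d_1^k,d_2^k):=(\tilde x^k-x^k,\tilde y^k-y^k)$.
\item[Step 3.] Stop if $L_1^k(d_1^k)=L_2^k(d_2^k)=0$. Otherwise, let $t_k$ be the largest $t$ in $T:=\{\beta,\beta\rho,\beta\rho^2,\ldots\}$ for which
\begin{equation}\label{armijo}
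\Phi(z^k+td^k)\leq\Phi(z^k)+\alpha t\,\frac{L_1^k(d_1^k)+L_2^k(d_2^k)}{w(z^k)}.
\end{equation}
Put $z^{k+1}:=z^k+t_kd^k$, increase $k$ by one and return to Step 1.
\end{description}
\end{algorithm}

Three observations prepare the analysis.
\begin{enumerate}[label=\roman*),itemsep=3pt]
\item If $z^k\in\Delta$, then $z^k+td^k\in\Delta$ for $0\leq t\leq1$, by convexity. So all iterates are feasible when $\beta\leq1$. For $\beta>1$, a trial point at which $\Phi$ is undefined is understood to fail \eqref{armijo}.

\item By \eqref{grad}, $L_1^k(h_1)+L_2^k(h_2)=w(z^k)\inner{\nabla\Phi(z^k)}{h}$ for every $h=(h_1,h_2)$. In particular, the fraction in \eqref{armijo} equals $\inner{\nabla\Phi(z^k)}{d^k}$.

\item For $z=(x,y)$ and $p=(p_1,p_2)$ in $\Delta$, define the continuous function
\[
m(z,p):=\inner{\nabla\Phi(z)}{p-z}+\frac{\mu_1\norm{p_1-x}^2+\mu_2\norm{p_2-y}^2}{2w(z)}.
\]
Let $z^k\in\Delta$. By ii), Step 2 says that $z^k+d^k$ minimizes $m(z^k,\cdot)$ on $\Delta$. As the quadratic term is nonnegative,
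\begin{equation}\label{key}
\inner{\nabla\Phi(z^k)}{d^k}\leq m(z^k,p)\qquad\mbox{for all }p\in\Delta.
\end{equation}
\end{enumerate}

The next lemma provides the two strict inequalities.

\begin{lemma}\label{lem:strict}
Let $z\in\Delta$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item If $z$ is not stationary, then $m(z,p)<0$ for some $p\in\Delta$.
\item If $\inner{\nabla\Phi(z)}{d}<0$, then for some $t\in T$ with $t\leq1$,
\begin{equation}\label{strict}
\Phi(z+td)<\Phi(z)+\alpha t\inner{\nabla\Phi(z)}{d}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Lemma~\ref{lem:stat} gives $q\in\Delta$ with $a:=\inner{\nabla\Phi(z)}{q-z}<0$. At $p=z+s(q-z)$, the value $m(z,p)$ has the form $as+bs^2$, which is negative for small $s\in(0,1]$.

(b) As $t\downarrow0$, the quotient $(\Phi(z+td)-\Phi(z))/t$ tends to $\inner{\nabla\Phi(z)}{d}$, which is less than $\alpha\inner{\nabla\Phi(z)}{d}$.
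\end{proof}

Applied at an iterate, the lemma shows that the algorithm is well defined.

\begin{proposition}\label{prop:defined}
Let $z^k\in\Delta$. If Algorithm~\ref{alg} stops at $z^k$, then $z^k$ is stationary. Otherwise $\inner{\nabla\Phi(z^k)}{d^k}<0$, the step $t_k$ exists, and $\delta_{k+1}<\delta_k$.
\end{proposition}
\begin{proof}
If the algorithm stops, the left side of \eqref{key} is zero, so $z^k$ is stationary by Lemma~\ref{lem:strict}(a). Suppose it does not stop. Comparing $\tilde x^k$ with $x^k$ and $\tilde y^k$ with $y^k$ in Step 2 gives $L_1^k(d_1^k)\leq0$ and $L_2^k(d_2^k)\leq0$. These numbers are not both zero, so $\inner{\nabla\Phi(z^k)}{d^k}<0$. The rest follows from Lemma~\ref{lem:strict}(b) and \eqref{armijo}.
\end{proof}

Applied at an accumulation point, the same lemma gives the main theorem.

\begin{theorem}[{\cite[Theorem~4]{OSS}}]\label{th:main}
Let $\{z^k\}\subset\Delta$ be an infinite sequence generated by Algorithm~\ref{alg}, with any parameters allowed in Step 0. Then each of its accumulation points is stationary for \eqref{FP}.
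\end{theorem}
\begin{proof}
Suppose that an accumulation point $\bar z$ is not stationary. Since $\Delta$ is compact, $\bar z\in\Delta$ and $\{d^k\}$ is bounded. So $(z^k,d^k)\to(\bar z,\bar d)$ for some $\bar d$ along an infinite set $J$ of indices.

Take $p$ from Lemma~\ref{lem:strict}(a) at $\bar z$. Letting $k\to\infty$ in $J$ in \eqref{key}, we get
\[
\inner{\nabla\Phi(\bar z)}{\bar d}\leq m(\bar z,p)<0.
\]
Now take $t$ from Lemma~\ref{lem:strict}(b) at $(\bar z,\bar d)$. For this fixed $t$, both sides of \eqref{strict} are continuous in $(z,d)$, so \eqref{strict} also holds at $(z^k,d^k)$ for all large $k\in J$. For these $k$ we have $t_k\geq t$, because $t_k$ is the largest trial step satisfying \eqref{armijo}. Hence
\[
\delta_{k+1}-\delta_k\;\leq\;\alpha t_k\inner{\nabla\Phi(z^k)}{d^k}\;\leq\;\alpha t\inner{\nabla\Phi(z^k)}{d^k}.
\]
The left side tends to $0$, since $\{\delta_k\}$ is decreasing and bounded below by $-1$. Along $J$, the right side tends to $\alpha t\inner{\nabla\Phi(\bar z)}{\bar d}<0$. This is a contradiction.
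\end{proof}

Accumulation points exist because $\Delta$ is compact. By Lemma~\ref{lem:stat}, each accumulation point $(\bar x,\bar y)$, and also the last iterate of a finite feasible run, yields the critical pair $(G\bar x/\norm{G\bar x},\,H\bar y/\norm{H\bar y})$ of $(P,Q)$.

\begin{remark}
Jordan algebras enter only through Lemma~\ref{lem:base}, and self-duality is never used. The proofs therefore apply to arbitrary nonzero closed convex cones $\KX,\KY$ and vectors $\eX,\eY$ for which the conclusions of that lemma hold.
\end{remark}

\section{An example with a long initial step}\label{sec:ex}

The inclusion $\{z^k\}\subset\Delta$ is used in the proofs of Lemma~5 and Theorem~4 of \cite{OSS}. For $\beta>1$ it can fail, and the conclusion of the theorem can fail with it, even at a feasible accumulation point.

\begin{example}
Let $\mathbb V=\R^2$, $\KX=\R^2_+$ and $\KY=\R_+$, with
\[
G(x_1,x_2)=(x_1+x_2,\;x_1+2x_2),\qquad Hy=(0,y).
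\]
Both $P$ and $Q$ are LISC cones, and $\DY=\{1\}$. Parametrize the line $x_1+x_2=1$ by $x=(2-s,s-1)$, so that $\DX$ corresponds to $1\leq s\leq2$. Then $Gx=(1,s)$, and $\Phi$ becomes
\[
\varphi(s)=\frac{s}{\sqrt{1+s^2}},\qquad\mbox{with}\quad\varphi'(s)=(1+s^2)^{-3/2}>0.
\]
Take $\mu_1=\mu_2=0$, $\alpha=1/2$, $\beta=2$ and any $\rho\in(0,1)$. Since $\varphi'>0$, Step 2 always returns $s=1$, which is the only stationary point. From $s\neq1$, the first trial point is $2-s$, and it is accepted when
\[
\varphi(2-s)\leq\varphi(s)+\varphi'(s)(1-s).
\]
At $s=2$ this reads $0\leq2/\sqrt5-5^{-3/2}$, and at $s=0$ it reads $2/\sqrt5\leq1$. Both are true. Starting from $s=2$, the iterates are therefore $2,0,2,0,\ldots$, and the accumulation point $s=2$ is feasible but not stationary.
\end{example}

To keep the iterates feasible for every $\beta>0$, it suffices to let Step 3 also reject trial points outside $\Delta$. The proofs of Proposition~\ref{prop:defined} and Theorem~\ref{th:main} cover this variant unchanged, because the step given by Lemma~\ref{lem:strict}(b) is at most one and so is never rejected for infeasibility.

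\section{Conclusions}\label{sec:conc}

We have reproved the convergence theorem of de Oliveira, Sessa and Sossa for all LISC cones, all nonnegative prox-parameters and all choices of subproblem solutions. Beyond what is needed to show that the algorithm is well defined, the proof uses only one convergent subsequence and the continuity of $\Phi$ and $\nabla\Phi$. The passage from stationary points to critical angles follows from the gradient formula, without auxiliary optimization problems. Feasibility of the iterates cannot be omitted, and it is ensured by taking $\beta\leq1$ or by rejecting infeasible trial points.

\end{document}
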